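# Recentering Condenses: Odd Points, PairNorm, and Nash's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

*PairNorm* is a standard remedy for the collapse of node representations in deep graph networks. It recenters the representation and then restores its total variance. Nachum, Bondaschi, Gastpar and Khina observed that, in a random fully connected network, recentering followed by ReLU sends the batch to a single cluster except for one odd point. We prove that this mechanism defeats PairNorm at initialization, and we identify what the odd point becomes on a grid. At infinite width: (1) on every regular graph, a slowly decaying representation follows one branch of their simplified model; (2) on $\mathbb Z^D$ with i.i.d. Gaussian features, the average distance between nodes after $t$ PairNorm layers is at most $t^{-1/2+o(1)}$, and the exponent is sharp; (3) on a torus with $n$ nodes, a single outlying node turns the whole representation, at all large depths, into one droplet of radius $\Theta(n^{1/(D+2)})$, shaped like the optimizer of Nash's inequality. The proofs rest on an exact supermartingale that exists at every width.

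## Introduction

A graph convolutional network (Kipf and Welling, 2017) holds one vector at each of the $n$ nodes of a graph, so the nodes play the role of a batch. With PairNorm (Zhao and Akoglu, 2020), a layer has four steps:

1. Multiply the vector at each node by a matrix $W_t$.
2. *Aggregate* (AG): replace each vector by the average over the node and its neighbors. We take the graph to be regular, so that this is a symmetric stochastic matrix $A$.
3. *Recenter* (RC): subtract the mean over all nodes. Then multiply everything by one scalar, so that the mean squared norm is one.
4. Apply the ReLU *non-linearity* (NL).

The scalar commutes with the other operations, so it can be postponed to the last layer. Let $\langle g\rangle$ be the mean of $g$ over the nodes, and let $Bg=Ag-\langle g\rangle$. For input features $X$, the recentered representations are
$$f_0=BX,\qquad f_{t+1}=B\,\mathrm{ReLU}(W_tf_t).\tag{1}$$
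Placing PairNorm after the ReLU gives the same recursion.

Without step 3, all nodes approach a common vector, which is called *oversmoothing*. PairNorm was designed to prevent this by holding the mean *squared* distance between nodes constant. For $A=I$, however, (1) is the network in which Nachum et al. (2024) found a cluster and an odd point. In that configuration the variance is intact, but it belongs to one point, and all the other points have collapsed. We call this *condensation*. Aggregation spreads an odd point over its neighbors, so it is not clear that condensation can occur on a connected graph, or what it would look like.

### Our Contribution

| | Components | Earlier work | This paper |
|---|---|---|---|
| | AG + NL | oversmoothing | |
| | AG + RC | convergence to top eigenvectors | |
| **I** | RC + NL, with or without AG | odd point in a simplified model without AG | the random network follows one branch of that model |
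| **II** | AG + RC + NL, i.i.d. features | | condensation, with a sharp exponent |
| **III** | AG + RC + NL, unbounded depth | | droplets with the Nash profile |

The simplified model of Nachum et al. replaces the random weights by a binary tree of scalar transformations. Section I proves that one branch of this tree governs the random network. Sections II and III contain our main results.

- Theorem 5 shows that unbounded i.i.d. features condense, along a sequence of depths, on every infinite Cayley graph.
- Theorem 6 shows that on $\mathbb Z^D$ condensation holds at all large depths, and determines its exponent. In particular, PairNorm does not prevent oversmoothing as measured by *row-diff*, the quantity that Zhao and Akoglu introduced to detect it.
- Theorem 8 and Corollary 9 give the size and shape of the condensate on a finite torus, with no upper limit on the depth.

**The proofs are collected in the appendices.**

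> **Notation.** The norm and inner product of vectors are $|v|$ and $v\cdot v'$. For a function $g$ on the nodes, $\|g\|_p=\langle|g|^p\rangle^{1/p}$ and $\|g\|=\|g\|_2$. We call $g$ *centered* if $\langle g\rangle=0$, and write $a^\pm=\max(\pm a,0)$. The operator $B$ is self-adjoint, and $\|Bg\|^2\le\|g\|^2-|\langle g\rangle|^2$. We put
> $$s_t=\|f_t\|,\qquad \kappa_t=\|f_t\|_1/\|f_t\|.$$
> The PairNorm representation is $f_t/s_t$. Its row-diff, the average distance between two nodes, lies between $\kappa_t$ and $2\kappa_t$. All but a fraction $\sqrt{\kappa_t}$ of its nodes lie within $\sqrt{\kappa_t}$ of the origin. The letter $C$ denotes constants that do not depend on $t$ or $n$.

### Related Work

Daneshmand et al. (2021) showed that rescaling orthogonalizes a batch in linear networks. Yang et al. (2019) developed the infinite-width theory of batch normalization and reported winner-take-all states for rapidly growing activations. Labatie (2019) described ill-behaved moments in deep batch-normalized networks. The closest work is Nachum et al. (2024), to which we owe the odd point and the positive transformation.

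Oono and Suzuki (2020), DeZoort and Hanin (2023), and Epping et al. (2024) studied oversmoothing without normalization. Scholkemper et al. (2025) proved that normalization prevents collapse in a quadratic measure, and that *linear* normalized networks converge to top eigenvectors. A quadratic measure does not detect condensation. We know of no earlier description of the deep representation when AG, RC and ReLU are all present.

Our scalar recursion resembles truncated random walks (Spielman and Teng, 2013) and non-negative principal component analysis (Montanari and Richard, 2016). The optimizer of Nash's inequality is due to Carlen and Loss (1993); see also Bouin et al. (2018). We borrow several methods: rare-region lower bounds (Donsker and Varadhan, 1975), concentration compactness (Lions, 1984), moving planes (Berestycki and Nirenberg, 1991; Cortázar et al., 1996), and Lyapunov functions for perturbed orbits (Benaïm, 1999).

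## I. Random Networks Follow the Positive Branch

A neuron of the simplified model has two children, obtained by recentering and then keeping the positive or the negative part. We insert aggregation and always keep the positive part.

**Definition 1 (positive branch).** Let $\varphi_0$ be a centered real function on the nodes, and let $\varphi_{t+1}=B\varphi_t^+$. The *positive branch* of $\varphi_0$ is the sequence $\rho_t=\varphi_t^+$, which satisfies $\rho_{t+1}=(A\rho_t-\langle\rho_t\rangle)^+$. We write $h_t=\|\varphi_t^-\|_\infty$.

The norms $\|\rho_t\|$ are non-increasing. They are also log-convex, because
$$\|\rho_{t+1}\|^2=\langle\rho_{t+1}B\rho_t\rangle=\langle\rho_tB\rho_{t+1}\rangle\le\langle\rho_t\rho_{t+2}\rangle\le\|\rho_t\|\|\rho_{t+2}\|.\tag{2}$$

**Theorem 2.** Let the matrices $W_t$ be independent. Suppose that each of the $d_t$ rows of $W_t$ has a symmetric law with covariance $(2/d_t)I$. Fix any $\varphi_0$ and any vector $u_0$, and let $u_{t+1}=\mathrm{ReLU}(W_tu_t)$. Then
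$$S_t=\|f_t-\varphi_tu_t\|^2+h_t^2|u_t|^2$$
is a supermartingale. In the infinite-width network defined next, $S_t$ is non-increasing.

Let $G$ be the standard Gaussian process indexed by a separable infinite-dimensional Hilbert space $H$. Put $\Phi(v)=\sqrt2\,G(v)^+$, and identify the space of these random variables isometrically with a subspace of $H$. The *infinite-width network* is
$$f_{t+1}=B\Phi(f_t),\qquad u_{t+1}=\Phi(u_t).$$
For a fixed graph and depth, its Gram matrices are the limits of those of (1) with Gaussian weights, by the law of large numbers. **From here on the width is infinite unless we say otherwise.**

If $\theta$ is the angle between $v$ and $v'$, then (Cho and Saul, 2009)
$$\Phi(v)\cdot\Phi(v')=\tfrac1\pi|v||v'|\big(\sin\theta+(\pi-\theta)\cos\theta\big).$$
It follows that $|\Phi(v)|=|v|$ and that
$$\Phi(v)\cdot\Phi(v')\ge(v\cdot v')^+,\qquad \tfrac1\pi|v||v'|\le\Phi(v)\cdot\Phi(v')-\tfrac12v\cdot v'\le\tfrac12|v||v'|.\tag{3}$$
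In particular, $\Phi$ is 1-Lipschitz, and so is the layer map $f\mapsto B\Phi(f)$. Let $\mu_t=\langle\Phi(f_t)\rangle$ and $M_t=|\mu_t|$. Averaging (3) over pairs of nodes gives
$$M_t\le\|f_t\|_1,\qquad s_{t+1}^2\le s_t^2-M_t^2\le(1-\kappa_t^2/\pi)\,s_t^2.\tag{4}$$

Theorem 2 is useful once $S_t$ is small. The next theorem shows that the network reaches this regime by itself.

**Theorem 3.** For every centered $f_0$ and every $T\ge1$, there are a centered real function $\varphi$ and a unit vector $u$ such that
$$\|f_T-\varphi u\|^2+\|\varphi^-\|_\infty^2\le340\,s_0^2/T.$$

**Corollary 4.** Fix $t_0\ge0$ and $T\ge1$, and let $r_j=s_{t_0+(j+1)T}/s_{t_0+jT}$.

1. There are a positive branch $\rho_t$ and unit vectors $u_t$ with $\|f_{t_0+T+t}-\rho_tu_t\|\le27s_{t_0}/\sqrt T$ for all $t\ge0$.
2. $\|f_{t_0+T}\|_1\le42s_{t_0}/\sqrt T$.
3. If $r_{j-1},r_j\ge c>0$, then $r_{j+1}\ge r_j-108/(c^2\sqrt T)$.

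*Interpretation.* Suppose that the representation keeps a fixed fraction of its norm for $T$ layers, with $T$ large. Then it is nearly of rank one (item 1), it is condensed (item 2), and it keeps decaying slowly for order $T^{3/2}$ further layers (item 3). The constants do not depend on the graph or on the input.

## II. PairNorm Condenses Random Features

We begin with the intuition. By (4), recentering costs a spread-out signal a constant fraction of its energy at every layer. A rare large feature loses much less, since it hardly affects the mean. PairNorm then magnifies whatever decays most slowly.

Consider an infinite Cayley graph of a finitely generated group, with i.i.d. features $X(x)$ in a Euclidean space. The mean over the nodes is now the expectation at the root $o$. This is the limit, at fixed depth, of finite graphs that converge locally, such as tori or random regular graphs. Section I applies unchanged: it uses only that $A$ is a self-adjoint Markov operator on a probability space, here the space of feature configurations.

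**Theorem 5.** On any infinite Cayley graph, let the features be i.i.d., unbounded, and of finite variance. Then
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\kappa_t^2=0.$$

On a lattice we can control every layer.

**Theorem 6.** Let the features be i.i.d. with all moments finite. Suppose that, for some $C$, $\mathbb P(|X|>R)\ge\exp(-R^C)$ for all large $R$. Gaussian features qualify. Then, for every $D\ge1$:

1. On $\mathbb Z^D$,
$$\limsup_{t\to\infty}\frac{\log\kappa_t}{\log t}=-\frac12.$$
2. For all $\alpha,K>0$ there is a $t_0$ with the following property. On the torus $(\mathbb Z/N\mathbb Z)^D$ with $n=N^D$ nodes, with probability tending to one, $\kappa_t\le t^{-1/2+\alpha}$ for all $t_0\le t\le(\log n)^K$.

*Interpretation.* PairNorm keeps the root mean square distance between nodes fixed, while the mean distance tends to zero. Almost all nodes collapse to one point, and a vanishing fraction carries the variance. The non-linearity is responsible: without it, Gaussian features stay Gaussian and $\kappa_t\ge\sqrt{2/\pi}$ at every depth.

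## III. The Odd Point Becomes a Droplet

We now work on the torus with $n=N^D$ nodes. Heuristically, a bump of radius $\ell$ loses a fraction $\ell^{-2}$ of its energy per layer to aggregation, and a fraction $\ell^D/n$ to recentering. The two losses balance at the length scale $\ell$ and the depth scale $T$ given by
$$\ell=\Big(\frac n{2D+1}\Big)^{1/(D+2)},\qquad \varepsilon=\frac{\ell^D}n=\frac1{(2D+1)\ell^2},\qquad T=2\Big\lceil\frac1{2\varepsilon}\Big\rceil.$$
On these scales, the loss of a profile $V\ge0$ is proportional to $\int|\nabla V|^2+(\int V)^2$. Minimizing this at fixed $\int V^2$ is equivalent to finding the sharp constant in Nash's inequality.

Let $z_D$ be the first positive zero of the Bessel function $J_{D/2}$, and let $\mathcal J(r)=r^{1-D/2}J_{D/2-1}(r)$. The Carlen–Loss optimizer is
$$U(y)=1-\mathcal J(|y|)/\mathcal J(z_D)\quad\text{for }|y|<z_D,\qquad U(y)=0\quad\text{otherwise}.$$
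For $D=1$ it is $1+\cos y$ on $[-\pi,\pi]$. Let $\omega$ be the volume of its support, and let $\lambda_k=(k\omega)^{2/(D+2)}$ for $k\ge1$.

**Definition 7 (droplet state).** A representation $f$ is a *$(k,\delta)$-droplet state* if
$$\Big\|\frac f{\|f\|}-\frac{V}{\|V\|}\,u\Big\|\le\delta,\qquad V(x)=\sum_{i=1}^kU\Big(\frac{\sqrt{\lambda_k}\,(x-y_i)}{\ell}\Big),$$
for some unit vector $u$ and some centers $y_i\in(\mathbb R/N\mathbb Z)^D$ such that the $k$ bumps do not overlap.

**Theorem 8.** Fix $D$ and $c,\delta\in(0,1)$. There is a $K$ such that the following holds for all large $N$ and every centered $f_0\ne0$ with $s_T\ge cs_0$ and $s_{2T}\ge cs_T$.

1. For all but at most $KT$ values of $t\in\mathbb N$, $f_t$ is a $(k,\delta)$-droplet state for some $k\le K$.
2. If $c>e^{-\lambda_2}$, then $f_t$ is a $(1,\delta)$-droplet state for every $t\ge KT$.

The hypothesis involves only three norms and says nothing about shape. It may be checked from any layer on.

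**Corollary 9.** For every $\delta>0$ there is a $K$ such that $f_t$ is a $(1,\delta)$-droplet state for every $t\ge KT$, in each of the following cases.

1. The input is nonzero at exactly one node, and $N$ is large.
2. $D=2$, the features are i.i.d. standard Gaussian, and a fixed vector of norm $R\ge n^{3/8+\eta}$ is added at one node, for some fixed $\eta>0$. Here the conclusion holds with probability tending to one.

*Interpretation.* In case 2, the outlier may hold as little as a share of order $n^{-1/4+2\eta}$ of the input variance. Still, all of the variance ends up in one disc of radius about $0.98\,n^{1/4}$, and this remains true at every later depth. The linear network instead converges to the longest Fourier modes, which spread over the whole torus.

**Remark (finite width).** In case 1, let the input vector $u_0$ have norm one. Theorem 2 gives $\mathbb E\|f_t-\rho_tu_t\|^2\le2n^{-2}$ at every width. For Gaussian weights of width $d$, $|u_t|^2$ is a product of $t$ independent factors of mean $1$ and variance $5/d$. If $d\ge t\to\infty$, it is bounded away from zero in probability. By Appendix F, the network is then in a $(1,2\delta)$-droplet state at depth $\lceil K\rceil T$ with probability tending to one.

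## Discussion

Recentering alone is a projection, and ReLU alone preserves norms. Together they impose an $L^1$ penalty at every layer. The odd point is the sparsest possible response to this penalty, and the Nash droplet is the compromise that aggregation forces.

Zhao and Akoglu reported that plain PairNorm suffices for a linear model, whereas normalizing each node separately is more stable for non-linear ones. Our results suggest a reason, since that variant rules out condensation by construction. They concern random weights only, and say nothing about trained networks or about the neuron-wise rescaling in full batch normalization.

Two questions remain open. For i.i.d. features with no outlier, we have not bridged the gap between the depths $(\log n)^K$ of Theorem 6 and the depth $T$ of Theorem 8. We also do not know whether the position of the droplet converges.

## Appendix A. Proof of Theorem 2

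Let $\varphi$ be centered and let $h=\|\varphi^-\|_\infty$. We claim that, for every real function $z$ and every real number $g$,
$$\sum_\pm\Big(\|B(z^\pm-g^\pm\varphi^+)\|^2+(g^\pm)^2\langle\varphi^+\rangle^2\Big)\le\|z-g\varphi\|^2+g^2h^2.\tag{5}$$
Both sides are invariant under $(z,g)\mapsto(-z,-g)$, so assume $g\ge0$. Since $\langle\varphi^+\rangle=\langle\varphi^-\rangle$, the left side is at most
$$\|z^+-g\varphi^+\|^2+\|z^-\|^2-\langle z^-\rangle^2+g^2\langle\varphi^-\rangle^2.$$
On the right side, $\|z-g\varphi\|^2\ge\|z^+-g\varphi^+\|^2+\|z^--g\varphi^-\|^2$, and
$$\|z^--g\varphi^-\|^2\ge\|z^-\|^2-2gh\langle z^-\rangle+g^2\langle\varphi^-\rangle^2.$$
The bound $2gh\langle z^-\rangle\le\langle z^-\rangle^2+g^2h^2$ now gives (5).

Apply (5) with $\varphi=\varphi_t$, $z=w\cdot f_t$ and $g=w\cdot u_t$, where $w$ is a row of $W_t$. Since $A\varphi_t^+\ge0$, we have $h_{t+1}\le\langle\varphi_t^+\rangle$. Hence the $+$ term bounds the contribution of this neuron to $S_{t+1}$. Given the past, the two terms on the left have equal expectations by symmetry, and the right side has expectation $2S_t/d_t$. Summing over the $d_t$ neurons proves the supermartingale property. At infinite width, take $z=G(f_t)$ and $g=G(u_t)$. ∎

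## Appendix B. Proof of Theorem 3 and Corollary 4

Assume $s_0=1$. Take any unit vector $u_0$, let $u_{t+1}=\Phi(u_t)$, and define
$$a_t=f_t\cdot u_t,\qquad b_t=f_t-a_tu_t,\qquad q_t=\Phi(f_t)\cdot u_{t+1},\qquad e_t=q_t-a_t^+.$$
Let $\theta\in[0,\pi/2]$ be the angle between $f_t(x)$ and the line through $u_t$. The kernel formula gives $e_t=|f_t|(\sin\theta-\theta\cos\theta)/\pi$. Differentiation shows that $\sin\theta-\theta\cos\theta\ge\frac13\sin^3\theta$. Together with (3), this yields
$$e_t\ge\frac{|b_t|^3}{3\pi|f_t|^2},\qquad|a_t|+e_t\ge\frac{|f_t|}\pi.\tag{6}$$

Put $\hat h_{t+1}=\langle q_t\rangle$. Since $a_{t+1}=Bq_t$ and $q_t\ge0$, we have $a_{t+1}^-\le\hat h_{t+1}$. Also $\hat h_{t+1}\le M_t$, so $\sum_t\hat h_t^2\le1$ by (4).

The unit vector $\Phi(-u_t)$ is orthogonal to $u_{t+1}$. Moreover, $\Phi(f_t)\cdot\Phi(-u_t)=q_t-a_t$, which has mean $\hat h_{t+1}$. So the mean of $\Phi(f_t)-q_tu_{t+1}$ has norm at least $\hat h_{t+1}$. Applying $B$ to this function gives $b_{t+1}$. Therefore
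$$\|b_{t+1}\|^2+\hat h_{t+1}^2\le s_t^2-\|q_t\|^2=\|b_t\|^2+\|a_t^-\|^2-\langle(2a_t^++e_t)e_t\rangle.\tag{7}$$
For $t\ge1$, using $\langle a_t^-\rangle=\langle a_t^+\rangle=\hat h_{t+1}-\langle e_t\rangle$,
$$\|a_t^-\|^2\le\hat h_t\big(\hat h_{t+1}-\langle e_t\rangle\big)\le\tfrac12\hat h_t^2+\tfrac12\hat h_{t+1}^2-\langle a_t^-e_t\rangle.$$
Let $E_t=\|b_t\|^2+\frac12\hat h_t^2$. By (7), $E_1\le1$. By (6), (7) and Hölder's inequality,
$$E_t-E_{t+1}\ge\langle(|a_t|+e_t)e_t\rangle\ge\frac1{3\pi^2}\Big\langle\frac{|b_t|^3}{|f_t|}\Big\rangle\ge\frac{\|b_t\|^3}{3\pi^2}.$$

Assume $E_T>0$. At most $1/E_T$ of the indices $1\le t<T$ satisfy $\hat h_t^2>E_t$. At every other index $\|b_t\|^2\ge E_t/2$. There $E_{t+1}\le E_t-E_t^{3/2}/84$, so $E_t^{-1/2}$ grows by at least $1/168$. Hence
$$T\le1+E_T^{-1}+168E_T^{-1/2}\le170/E_T.$$
Theorem 3 follows with $\varphi=a_T$ and $u=u_T$.

For the corollary, apply Theorem 3 to $f_{t_0}$, and then Theorem 2. Items 1 and 2 follow from
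$$\|f-\varphi^+u\|\le\|f-\varphi u\|+h\le\sqrt{2S},\qquad\|f\|_1\le\|f-\varphi u\|+2h\le\sqrt{5S}.\tag{8}$$
For item 3, normalize $s_{t_0+jT}=1$ and apply item 1 from layer $t_0+(j-1)T$. The numbers $1,r_j,r_jr_{j+1}$ are within $\xi=27/(c\sqrt T)$ of $\|\rho_0\|,\|\rho_T\|,\|\rho_{2T}\|$. Log-convexity gives $r_j^2-2\xi\le(1+\xi)(r_jr_{j+1}+\xi)$. Thus $r_jr_{j+1}\ge r_j^2-4\xi$, and we divide by $r_j\ge c$. ∎

## Appendix C. Proof of Theorem 5

On an infinite graph, the vectors $\mu_t$ are deterministic. Conditioning on the neighbors of $o$ gives $\mathbb P(|f_0(o)|\ge R)\ge\frac12\mathbb P(|X|\ge C(R+1))>0$.

**Lemma 10.** Let $\zeta_0=R\,\mathbf 1_o$ and $\zeta_{t+1}=(A\zeta_t-M_t)^+$. On the event $|f_0(o)|\ge R$, we have $|f_t(x)|\ge\zeta_t(x)$ for all $x$ and $t$.

*Proof.* Let $u_0=f_0(o)/|f_0(o)|$, $u_{t+1}=\Phi(u_t)$ and $a_t=f_t\cdot u_t$. By (3), $a_{t+1}\ge Aa_t^+-M_t$. Induction gives $a_t^+\ge\zeta_t$. ∎

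Taking $R$ large shows that $s_t>0$ for every $t$.

Let $\Lambda$ be the norm of $A$ on square-summable functions on the graph. It is known that $\|Ag\|\le\Lambda\|g\|$ for centered equivariant functions $g$ of i.i.d. features (Lyons and Nazarov, 2011). To see this, let $\|g\|=1$, with $g(o)$ depending on finitely many features. Then
$$\|Ag\|^{2m}\le\|A^mg\|^2=\sum_yA^{2m}(o,y)\,\mathbb E[g(o)\cdot g(y)]\le C_g\Lambda^{2m},$$
and such $g$ are dense. So (4) improves to $s_{t+1}^2\le\Lambda^2(1-\kappa_t^2/\pi)s_t^2$.

If the theorem fails, then $M_t\le s_t\le C\vartheta^t$ for some $\vartheta<\Lambda$. Choose a finite set on which the restriction of $A$ has top eigenvalue $\beta>\vartheta$. Let $\psi\ge0$ be a corresponding eigenvector, extended by zero, with $\sum\psi=1$. After a translation, $\psi(o)>0$. Since $A\psi\ge\beta\psi$, we have $\sum\psi\zeta_{t+1}\ge\beta\sum\psi\zeta_t-M_t$. Thus, for a large fixed $R$,
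$$\sum\psi\zeta_t\ge\beta^t\Big(R\psi(o)-\sum_{i\ge0}M_i\beta^{-i-1}\Big)\ge\beta^t.$$
Lemma 10 gives $s_t\ge\mathbb E\sum\psi|f_t|\ge\beta^t\,\mathbb P(|f_0(o)|\ge R)$. This contradicts $s_t\le C\vartheta^t$. ∎

## Appendix D. Proof of Theorem 6

Let $P_t(y)=A^t(o,y)$. We use the standard bounds $P_t\le Ct^{-D/2}$ and $\sum_{|y|_\infty>L}P_t(y)\le2De^{-L^2/(2t)}$. For $p>2$, Hölder's inequality gives
$$s_t\le\kappa_t^{1-2/p}\|f_t\|_p,\qquad M_t\le\|f_t\|_1\le\kappa_t^{2-2/p}\|f_t\|_p.\tag{9}$$

The *frozen network* subtracts the constants $\mathbb EX,\mu_0,\mu_1,\dots$ whatever its input is. Let $F(g)$ be its value at $o$ after $m$ layers, started from a field $g$. Then
$$|F(g)-F(g')|\le\sum_yP_m(y)|g(y)-g'(y)|.\tag{10}$$
The same bound, with $m=t+1$, holds for $f_t(o)$ as a function of $X$. Since $f_t$ is centered, $\|f_t\|_p\le2\|X\|_p$.

**Step 1: a moment inequality.** We show that, for $p>2$ and $t'\ge2t\ge6$, with $a=\frac D2(1-\frac1p)$,
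$$\|f_{t'}\|_p\le C(\log t)^D\Big[(t/t')^{D/4}s_t+(t/t')^a\|f_t\|_p\Big]+Ce^{-(\log t)^2/4}.\tag{11}$$

Let $L=\lceil\sqrt t\log t\rceil$. Let $g(y)$ be the conditional expectation of $f_t(y)$ given the features within $\ell^\infty$-distance $L$ of $y$. By (10), $\|f_t-g\|_p\le Ce^{-(\log t)^2/4}$. Run the frozen network from $g$ at layer $t$ to layer $t'$, and let $F$ be the result at $o$. Then $\|f_{t'}(o)-(F-\mathbb EF)\|_p\le2\|f_t-g\|_p$.

Partition $\mathbb Z^D$ into cubes $Q_i$ of side $L$, and reveal their features one cube at a time. Let $\mathcal F_i$ be this filtration, and let $d_i$ be the martingale differences of $F$. Let $Q_i^*$ be the concentric cube of side $3L$, and put
$$Y_i=\sum_{y\in Q_i^*}P_{t'-t}(y)|g(y)|,\qquad w_i=\sum_{y\in Q_i^*}P_{t'-t}(y).$$
Resampling $Q_i$ changes $g$ only on $Q_i^*$. By (10),
$$|d_i|\le Z_i:=\mathbb E[Y_i\mid\mathcal F_i]+\mathbb E[Y_i\mid\mathcal F_{i-1}],\qquad\|Z_i\|_q\le2w_i\|f_t\|_q\quad(q\ge1).$$
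Each $Z_i$ depends only on the $5^D$ cubes around $Q_i$. So the $Z_i$ split into $5^D$ families, each consisting of independent variables.

Burkholder's inequality in Hilbert space states that $\|\sum d_i\|_p\le C_p\|(\sum|d_i|^2)^{1/2}\|_p$ (Burkholder, 1988). For independent $Z_i\ge0$, Rosenthal's inequality (Rosenthal, 1970) states that
$$\Big\|\Big(\sum Z_i^2\Big)^{1/2}\Big\|_p\le C_p\Big(\sum\|Z_i\|_2^2\Big)^{1/2}+C_p\Big(\sum\|Z_i\|_p^p\Big)^{1/p}.$$
Since $\sum w_i=3^D$ and $\max w_i\le C(\log t)^D(t/t')^{D/2}$, we obtain (11).

**Step 2: fast decay.** We show that, for every finite $p$,
$$\|f_t\|_p\le t^{-D/2+o(1)}.\tag{12}$$
Fix $p>2$ and let $\Gamma_t=\max(1,t^a\|f_t\|_p)$. Given a large $t'$, let $t_1=\lceil t'^{(D+1)/(D+2)}\rceil$.

Suppose that some $t\in[t_1,2t_1]$ has $\kappa_t\le t_1^{-1/4}$. Then $\kappa_t\le(t/t')^{D/4}$. By (9), the first term in the bracket of (11) is at most the second. Hence $\Gamma_{t'}\le C(\log t')^D\Gamma_t$.

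Otherwise, (4) gives $s_{t'}^2\le s_0^2e^{-\sqrt{t_1}/\pi}$. Interpolating with the bounded norm $\|f_{t'}\|_{2p}$ gives $\Gamma_{t'}=1$.

So the number $\nu=\limsup\log\Gamma_t/\log t$, which lies in $[0,a]$, satisfies $\nu\le\frac{D+1}{D+2}\nu$. Thus $\nu=0$. Since the norms increase with $p$, letting $p\to\infty$ proves (12).

**Step 3: the subtracted means are small.** We show that
$$\sum_{m\le t<2m}M_t\le m^{-D/2+o(1)}.\tag{13}$$
The indices with $s_t\le m^{-D-1}$ contribute at most $m^{-D}$. By (4), the sum of $\kappa_t^2$ over the other indices is $O(\log m)$. By (9), (12) and Hölder's inequality, these indices contribute at most $m^{1/p-D/2+o(1)}$. Since $p$ is arbitrary, (13) follows.

**Step 4: a large feature survives.** Choose $L_t=\lceil C\sqrt{(t+1)\log(t+2)}\rceil$ so that $\sum_t\sum_{|y|_\infty>L_t}P_{t+1}(y)\le\frac14$. By (13),
$$c_t:=\sum_{i<t}M_i(2L_i+1)^D\le t^{o(1)}.$$
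In Lemma 10 we have $\zeta_i\le RP_i$. The mass lost at step $i$ is therefore
$$\sum_y\min(A\zeta_i(y),M_i)\le M_i(2L_i+1)^D+R\sum_{|y|_\infty>L_i}P_{i+1}(y).$$
If $R\ge4c_t$, then $\zeta_t$ has mass at least $R/2$. At most $R/4$ of it lies outside the box of radius $L_t$. By Lemma 10 and stationarity,
$$(2L_t+1)^D\|f_t\|_1\ge\tfrac R4\,\mathbb P(|f_0(o)|\ge R).\tag{14}$$
With $R=4c_t+1$, the tail assumption gives
$$s_t\ge\|f_t\|_1\ge\exp(-t^{o(1)}).\tag{15}$$

**Step 5: the upper bound on $\kappa_t$.** Fix $\alpha\in(0,1/4)$. For large $t$, use Corollary 4 with $T=\lfloor t^{1-\alpha}\rfloor$, $J=\lfloor t/T\rfloor$ and $t_0=t-JT$. By (15), $\prod_{j<J}r_j\ge\exp(-t^{o(1)})$. Since $J\sim t^\alpha$ and all $r_j\le1$, some two consecutive ratios are both at least $3/4$. Since $J/\sqrt T\to0$, item 3 with $c=1/2$ keeps all later ratios up to $r_{J-1}$ above $1/2$. So $s_t\ge s_{t-T}/2$, and item 2 gives $\kappa_t\le84/\sqrt T$. As $\alpha$ is arbitrary, $\kappa_t\le t^{-1/2+o(1)}$.

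**Step 6: sharpness.** Suppose that $\kappa_t\le t^{-1/2-\alpha}$ for some $\alpha>0$ and all large $t$. By (9) and (12), $M_t\le\|f_t\|_1\le t^{-D/2-1-\alpha}$ for large $t$. Then $c_t$ is bounded. Now (14) with a fixed $R$ gives $\|f_t\|_1\ge t^{-D/2-o(1)}$, a contradiction. This proves item 1.

**Step 7: the torus.** Let $f_t$ be the network on the torus, and let $\tilde f_t$ be the frozen network with the same input. Then $B\Phi(\tilde f_t)=\tilde f_{t+1}-\langle\tilde f_{t+1}\rangle$. Since the layer map is 1-Lipschitz,
$$\|f_t-\tilde f_t\|\le\sum_{i\le t}|\langle\tilde f_i\rangle|.\tag{16}$$
For $t\le(\log n)^K$, the variable $\tilde f_t(x)$ has its lattice law, and it depends only on the features within distance $t+1$ of $x$. The torus averages of $\tilde f_t$, $|\tilde f_t|$ and $|\tilde f_t|^2$ therefore have variance at most $C(t+1)^D/n$. With probability tending to one, all of them are within $n^{-1/3}$ of their expectations. By (15), the lattice values of $\|f_t\|_1$ and $s_t$ are at least $n^{-o(1)}$ in this range. So the torus and lattice values of $\kappa_t$ agree up to a uniform factor $1+o(1)$, which proves item 2. ∎

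## Appendix E. Proof of Theorem 8

We first classify the stationary profiles. We then show that a positive branch with a steady decay rate is close to one of them.

**Lemma 11.** Let $V\in H^1(\mathbb R^D)$ be non-negative. Suppose that $\Delta V+V=\chi$, where $0\le\chi\le1$ and $\chi=1$ almost everywhere on $\{V>0\}$. Then $V$ is a finite, possibly empty, sum of non-overlapping translates of $U$.

*Proof.* By elliptic regularity, $V\in W^{2,p}_{\rm loc}$ for every finite $p$, with uniform local bounds. So $V$ is $C^1$ and tends to zero at infinity.

Suppose that $V(y_0)>0$ and that $V\le\frac12$ on the ball of radius $2\sqrt D$ around $y_0$. On the part of this ball where $V>0$, the function $V-|y-y_0|^2/(4D)$ is subharmonic. It is positive at $y_0$ and non-positive on the boundary, which is impossible. Hence $V$ has compact support.

Let $\Omega$ be a component of $\{V>0\}$, and let $v=V\mathbf 1_\Omega$. Both $V$ and $\nabla V$ vanish on $\partial\Omega$. So $v\in W^{2,p}$ and $\Delta v+v=\mathbf 1_\Omega$.

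For $b\in\mathbb R$, let $v_b$ be the reflection of $v$ in the plane $y_1=b$. Put $w_b=v_b-v$ on $\Sigma_b=\{y_1>b\}$. The set $\{w_b<0\}$ lies in $\Omega$, so $\Delta w_b+w_b\le0$ there. Testing with $w_b^-$ gives $\int|\nabla w_b^-|^2\le\int(w_b^-)^2$. By the Faber–Krahn inequality, either $w_b\ge0$ or the set $\{w_b<0\}$ has volume at least a constant $c_D>0$.

Let $b_0$ be the least number such that $w_b\ge0$ for all $b\ge b_0$. On $\Omega\cap\Sigma_{b_0}$, both $v$ and $v_{b_0}$ are positive, so $\Delta w_{b_0}=-w_{b_0}\le0$. Suppose that $w_{b_0}>0$ throughout this set. Then the volume of $\{w_b<0\}$ tends to zero as $b\uparrow b_0$, which contradicts the choice of $b_0$. By the strong maximum principle, $w_{b_0}$ therefore vanishes on a component of $\Omega\cap\Sigma_{b_0}$. This component, its mirror image, and its boundary points inside $\Omega$ form a set that is open and closed in $\Omega$. So $v$ is symmetric about $y_1=b_0$. By the definition of $b_0$, it is non-increasing in $y_1$ beyond this plane.

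The same holds in every direction, and all these planes pass through the center of mass. Hence $v$ is radial and non-increasing, and $\Omega$ is a ball. There $v-1$ is a regular radial solution of the Helmholtz equation, so it is a multiple of $\mathcal J$. We have $\mathcal J'(r)=-r^{1-D/2}J_{D/2}(r)$. Monotonicity and the boundary conditions $v=|\nabla v|=0$ then force $v$ to be a translate of $U$. There are finitely many components because $V\in L^2$. ∎

Integrating the equation for $U$ gives $\int U=\omega$.

**Lemma 12.** Let $N\to\infty$ along a sequence. Consider positive branches with $\|\rho_T\|/\|\rho_0\|\to e^{-\lambda}$ and $\|\rho_{2T}\|/\|\rho_0\|\to e^{-2\lambda}$, where $0\le\lambda<\infty$. Then $\lambda=\lambda_k$ for some $k$. Along a subsequence, $\rho_t$ is a $(k,o(1))$-droplet state, uniformly in $T/2\le t\le3T/2$.

*Proof.* Shrink space by the factor $\ell$, and regard functions as step functions on a torus of volume $1/\varepsilon$. In this proof, norms refer to Lebesgue measure, and $\nabla,\Delta$ are finite differences with mesh $1/\ell$. Then $Bv=v+\varepsilon(\Delta v-\int v)$.

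*The profile is almost stationary.* Let $v_t=\rho_t/\|\rho_t\|$ and $\beta_t=\|\rho_{t+1}\|/\|\rho_t\|$. By (2), $\log\|\rho_t\|$ is convex. By hypothesis it is then within $o(1)$ of an affine function on $[0,2T]$. Hence $\beta_t=1-\varepsilon(\lambda+o(1))$, uniformly on $[T/4,7T/4]$. Inequality (2) also gives
$$\|v_{t+2}-v_t\|^2\le2(1-\beta_t/\beta_{t+1})\le2\log(\beta_{t+1}/\beta_t).$$
Let $\alpha_t=\|v_{t+2}-v_t\|+\beta_{t+1}-\beta_t$. Telescoping over $[T/2,3T/2]$ gives $\sum\alpha_t^2=o(\varepsilon)$.

Put $d=v_t-v_{t+1}$ and $z=(Bv_t)^+-(Bv_{t+1})^+=\beta_tv_{t+1}-\beta_{t+1}v_{t+2}$. Then $\|z+\beta_td\|\le\alpha_t$, and $z^2\le z\,Bd$ pointwise. The spectrum of $B$ lies in $[-\vartheta,1]$, where $\vartheta=\frac{2D-1}{2D+1}$. Therefore
$$\beta_t^2\|d\|^2-2\alpha_t\|d\|\le\|z\|^2\le\beta_t\vartheta\|d\|^2+\alpha_t\|d\|.$$
This gives $\|d\|\le C\alpha_t$, so $\sum\|v_{t+1}-v_t\|^2=o(\varepsilon)$. Thus all the $v_t$ in the window are within $o(1)$ of each other. Moreover, one of them, which we call $v$, satisfies $(Bv)^+=(1-\varepsilon\lambda)v+o(\varepsilon)$ in $L^2$.

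*The limiting equation.* Let $m=\int v$ and $\chi=\min(m,Av/\varepsilon)$. Then $(Bv)^+=v+\varepsilon(\Delta v-\chi)$ and $(m-\chi)(Bv)^+=0$. Since $\|m-\chi\|\le m\varepsilon^{-1/2}$,
$$\Delta v+\lambda v=\chi+o(1)\ \text{ in }L^2,\qquad\int(m-\chi)v=o(m).\tag{17}$$
Testing with $v$ shows that $m$ is bounded and that
$$\int|\nabla v|^2+m^2=\lambda+o(1).\tag{18}$$
Pass to a subsequence along which $m$ converges, and keep the name $m$ for the limit.

Partition the torus into boxes with sides between $\eta$ and $2\eta$, and let $\bar v$ be the box average of $v$. Poincaré's inequality gives $\|v-\bar v\|\le C\eta$. Also $\limsup\|\bar v\|^2\le\eta^{-D}m^2$. Since $\|v\|=1$, we conclude that $m>0$, and so $\lambda>0$.

By (18), every sequence of translates of $v$ has a subsequence that converges in $L^2_{\rm loc}$ to a function in $H^1(\mathbb R^D)$. By (17) and Lemma 11, each such limit is a sum of non-overlapping translates of $V_*=(m/\lambda)U(\sqrt\lambda\,\cdot)$.

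*Counting the bumps.* Consider families of balls, disjoint in the limit, on each of which $v$ converges to $V_*$ along a subsequence. Let $k$ be the largest possible size of such a family. It is finite because $\|v\|=1$. Let $v'$ be the restriction of $v$ to the complement of these $k$ balls.

The $L^2$ norm of $v'$ on unit balls tends to zero uniformly, since otherwise a local limit would contain a further bump. On the boxes that avoid the $k$ balls, we therefore have $\int\bar v^2\le(\max\bar v)\int v\to0$. Only boundedly many boxes meet the balls. So $\limsup\|v'\|\le C\eta$ for every $\eta$, that is, $\|v'\|\to0$.

Thus $v$ is within $o(1)$ of a sum of $k$ bumps, and $k\int V_*^2=1$. Moving the centers by $o(1)$ removes any overlap. By (18), lower semicontinuity, and the equation for $V_*$,
$$\lambda-m^2\ge k\int|\nabla V_*|^2=\lambda-km\int V_*.$$
So $m\le k\int V_*$, and the reverse inequality holds because $v\ge0$. Since $\int V_*=m\omega\lambda^{-1-D/2}$, we get $\lambda=\lambda_k$. ∎

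**Proof of the theorem.** Let $r_j=s_{(j+1)T}/s_{jT}\le1$, so that $r_0,r_1\ge c$. Call the numbers $e^{-\lambda_k}$ *critical*. Whenever $r_{j-1},r_j\ge c/2$, the following hold uniformly in $j$ and in the input.

- **(a)** $r_{j+1}\ge r_j-o(1)$ as $N\to\infty$.
- **(b)** For each $\delta>0$ there is a $\gamma(\delta)>0$ with the following property for large $N$. If $r_{j+1}\le r_j+\gamma(\delta)$, then for some $k$ we have $|r_j-e^{-\lambda_k}|\le\delta$, and $f_t$ is a $(k,\delta)$-droplet state for all $(j+\frac12)T\le t\le(j+\frac32)T$.

Statement (a) is item 3 of Corollary 4. If (b) failed, there would be counterexamples with $N\to\infty$, $\gamma\to0$ and $r_j$ convergent. By (a), $r_{j+1}$ would have the same limit. Item 1 of Corollary 4, applied from layer $(j-1)T$, would then give positive branches that contradict Lemma 12.

We may assume $\delta\le c/4$. This bounds the $k$ in (b) in terms of $c$ and $D$ only. Let $b=\frac12\min(\gamma(\delta),c)$. Choose $\eta\le b/4$ so that the intervals $I_k=[e^{-\lambda_k}-2\eta,e^{-\lambda_k}+2\eta]$ around the critical values in $[c/4,1]$ have total length at most $b$. Let $\Psi(r)$ be the length of $[0,r]\setminus\bigcup I_k$.

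For large $N$, we claim that $\Psi(r_j)$ is non-decreasing in $j\ge1$. If $r_j$ is within $\eta$ of a critical value, then $\Psi(r_{j+1})\ge\Psi(r_j)$ by (a). Otherwise $r_{j+1}>r_j+\gamma(\eta)$ by (b). Monotonicity of $\Psi(r_j)$ in turn gives $r_{j+1}\ge r_1-b\ge c/2$, so the induction continues.

Call $j$ *bad* if $r_{j+1}>r_j+\gamma(\delta)$. Each bad $j$ raises $\Psi(r_j)$ by at least $\gamma(\delta)/2$. So there are at most $2/\gamma(\delta)$ bad indices. Applying (b) to all the others proves item 1.

For item 2, decrease $\delta$ and $b$ so that both are less than $(c-e^{-\lambda_2})/2$. Then $r_j\ge c-b$ is farther than $\max(\delta,\eta)$ from every critical value other than $e^{-\lambda_1}$. Consequently, $r_{j+1}>r_j+\gamma(\eta)$ whenever $|r_j-e^{-\lambda_1}|>\eta$. Since the ratios are bounded, they never exceed $e^{-\lambda_1}+\eta$. They enter $I_1$ within $1+1/\gamma(\eta)$ steps, and by (a) they stay there. From then on $r_{j+1}-r_j\le3\eta\le\gamma(\delta)$, so (b) applies to every $j$, with $k=1$. ∎

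## Appendix F. Proof of Corollary 9

**Case 1.** By homogeneity, let $X=\mathbf 1_ou_0$ with $|u_0|=1$. Take $\varphi_0=B\mathbf 1_o$, so that $S_0\le n^{-2}$. By Theorem 2 and (8),
$$\|f_t-\rho_tu_t\|\le\sqrt2/n,\qquad\|f_t\|_1\le3/n.\tag{19}$$
Let $P_t$ now be the kernel on the torus. Induction gives
$$P_{t+1}-(t+1)/n\le\rho_t\le P_{t+1}.$$
For $t\le T$, the kernel $P_t$ is at most $Ct^{-D/2}$ everywhere, and at least $t^{-D/2}/C$ within distance $\sqrt t$ of $o$. Also $T/n\sim\ell^{-D}$. So, for a small fixed $\tau>0$, the norms $\|\rho_t\|$ with $\tau T/2\le t\le\tau T$ are of order $\sigma=(n\ell^D)^{-1/2}$. By log-convexity, there is a constant $c>0$ with $\|\rho_{t+T}\|\ge2c\|\rho_t\|$ for all $t\ge\tau T$.

The error in (19) is $\sqrt{2\varepsilon}\,\sigma=o(\sigma)$. Hence, for each fixed $J$ and all $T\le t\le JT$, the norm $s_t$ is of order $\sigma$, and $|f_t|/s_t$ is within $o(1)$ of $\rho_t/\|\rho_t\|$. In particular, Theorem 8 applies from layer $T$ with the constant $c$.

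Each $\rho_t$ is even in every coordinate and non-increasing in every $|x_i|$. Subtracting a constant and taking the positive part preserve this property. So does $A$: when it averages the non-negative differences $\rho(x)-\rho(x+e_i)$, $0\le x_i<\lfloor N/2\rfloor$, a negative term occurs only at an endpoint, where the self-loop cancels it.

Such a function stays a positive distance from the normalized $k$-droplet profiles with $k\ge2$, uniformly for bounded $k$. Indeed, one of the centers is at least a droplet radius away from $o$. On a fixed portion of that droplet, the profile is strictly increasing in some $|x_i|$.

Take $\delta$ small. By the proof of Theorem 8, some bounded index $j\ge2$ is not bad, and the previous paragraph forces $k=1$ in (b). Thus $r_j,r_{j+1}\ge e^{-\lambda_1}-2\delta>e^{-\lambda_2}+\delta$. Item 2 of Theorem 8, applied from layer $jT$, completes this case.

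**Case 2.** Here $\sigma$ is of order $n^{-3/4}$, and we may assume $\eta<1/8$. Let $f^1_t$ be the network whose input is the added vector alone, placed at $o$. Let $t=\lfloor n^{1/4-\eta/2}\rfloor$. It suffices to prove that, with probability tending to one,
$$\|f_t-f^1_t\|=o(Rn^{-3/4}).\tag{20}$$
Indeed, the layer map is 1-Lipschitz, so (20) persists at all later layers. The ratios $r_j,r_{j+1}$ of Case 1 then change by only $o(1)$.

Let $\tilde f$ and $\hat f$ be the frozen networks of Appendix D, run on the Gaussian features and on the full input respectively. By (10), $|\hat f_i-\tilde f_i|\le RP_{i+1}$. By (9), (12) and Theorem 6, $\mathbb E\|\tilde f_i\|^2\le i^{-3+o(1)}$ for $i\le t$. Finite range of dependence gives $\mathbb E|\langle\tilde f_i\rangle|^2\le i^{-1+o(1)}/n$. So (16) yields
$$\mathbb E\|f_t-\hat f_t\|\le t^{1/2+o(1)}n^{-1/2}+CtR/n.$$

It remains to compare $\hat f_t$ with $f_t^1$. These networks differ in their inputs and in the constants they subtract. By (10), (13) and (19), with probability tending to one, $|\hat f_t-f^1_t|\le C\log n+CtR/n$ at every node. We use this bound on the box of radius $\sqrt t\log n$ around $o$, which holds a fraction $O(t(\log n)^2/n)$ of the nodes. Outside the box, $P_{t+1}$ is smaller than any power of $1/n$. There we use $|\hat f_t|\le|\tilde f_t|+RP_{t+1}$ and (19). By Markov's inequality, with probability tending to one,
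$$\|f_t-f^1_t\|\le n^{o(1)}\big((t/n)^{1/2}+t^{-3/2}+tR/n\big).$$
The three terms are $O(n^{-3/8})$, $O(n^{-3/8+3\eta/4})$ and $O(Rn^{-3/4-\eta/2})$. Since $Rn^{-3/4}\ge n^{-3/8+\eta}$, this proves (20). ∎
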